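# Linear-Space Search Within a Quasi-Polynomial of the Minimal AND/OR Graph, for Binary Constraint Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal AND/OR search graph is obtained by merging all identical subtrees of a search tree, dead-ends included. It can be exponentially smaller than tree-width bounds suggest. This paper shows that for binary constraint networks the minimal graph itself bounds the cost of search. Suppose there are $n$ variables with at most $k$ values each, and the minimal graph has at most $W\ge 2$ AND nodes per variable. Given the legal tree, depth-first search can generate that graph directly in time $O(n^2k^2W)$. With no legal tree and no cache, solutions can be counted in linear space and time $(nk)^{O(\log W\log n)}$, where $W$ may be taken from the *best* legal tree. This exponent is optimal, up to a constant factor, for counting by search trees that split domains, prune and decompose. The guarantee holds although the best $W$ is NP-hard to approximate within $2^{n^{1-\epsilon}}$. Unless NP has quasi-polynomial algorithms, neither time bound extends to ternary constraints or to graphs whose dead-ends have been removed.

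## 1 Introduction

Search algorithms for graphical models are usually measured against the tree-width $w^*$. In the AND/OR framework [Dechter2004], a search that caches contexts along a good legal tree takes time $n\cdot k^{O(w^*)}$. A linear-space search takes time $n\cdot k^{O(w^*\log n)}$. By this measure, giving up memory costs a factor of $\log n$ in the exponent.

The same framework defines a finer object, the *minimal AND/OR search graph*, in which all nodes that root identical subtrees are merged. It represents the outcome of ideal caching, and it may have linear size when the tree-width is $n/2$. It does not look like an attainable benchmark, however. Deciding whether two nodes can be merged is coNP-hard, and the size of the graph depends heavily on the legal tree.

We ask whether a small minimal graph makes a network easy, and whether a solver needs either the memory or the legal tree to benefit from it. We answer both questions for binary constraint networks. With memory and the tree, an exact merging rule lets search expand each OR node of the minimal graph once. With neither, a single algorithm comes within a quasi-polynomial of the smallest minimal graph over all legal trees. This is our main result. Its core is that a small minimal graph forces $O(\log W\log n)$ nested levels of singleton consistency to detect every dead-end.

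Section 2 fixes notation and Section 3 gives the merging rule. Sections 4 and 5 develop the linear-space algorithm, for consistency and then for counting. Section 6 proves a matching lower bound for search trees, and Section 7 examines the assumptions. Earlier work is discussed in Section 8.

## 2 Preliminaries and Background

A **binary constraint network** $\mathcal R$ has $n$ variables with domains of size at most $k$. A *literal* is a variable-value pair $\langle X,v\rangle$, and $N\le nk$ is the number of literals. The constraints are given as a table of the pairs of literals, on distinct variables, that *conflict*. An *assignment* chooses one literal for each variable in some set. It is *consistent* if it contains no conflict, and it is a *solution* if it also covers all variables. The *primal graph* joins two variables when some of their literals conflict. Input networks have $n\ge2$ and nonempty domains. Logarithms are in base 2 unless indicated.

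**Restrictions.** A *restriction* of $\mathcal R$ is obtained by deleting literals, possibly emptying a domain. The restriction $\mathcal R-\lambda$ deletes $\lambda$. The restriction $\mathcal R[\lambda]$ deletes the other literals of the variable of $\lambda$ and all literals that conflict with $\lambda$. Every solution of $\mathcal R$ belongs to exactly one of these two. The *subnetwork* on a set $A$ of variables is written $\mathcal R|_A$.

**AND/OR search trees.** A rooted tree $T$ on the variables is *legal* (a pseudo tree) if every edge of the primal graph joins an ancestor to a descendant. It stays legal for every restriction. We write $anc(X)$ for the proper ancestors of $X$, $ch(X)$ for its children, and $T_X$ for the subtree rooted at $X$.

The search tree $S_T(\mathcal R)$ has an OR node $(X,a)$ for every consistent assignment $a$ to $anc(X)$. This node has an AND child for each literal $\lambda$ of $X$ that does not conflict with $a$. The children of that AND node are the OR nodes $(Y,a\cup\{\lambda\})$ for $Y\in ch(X)$. As in [Dechter2004], nodes that lead to no solution remain in the tree.

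A *branch at $X$* is a consistent assignment to a nonempty downward path of $T$ that starts at $X$. The subtree below $(X,a)$ determines, and is determined by, the set
$$B(a)=\{\,b : b \text{ is a branch at } X \text{ and } a\cup b \text{ is consistent}\,\}.$$

**Minimal graphs.** Two OR nodes of the same variable, or two AND nodes of the same literal, are *unifiable* if they root identical subtrees. Merging all unifiable nodes gives the minimal AND/OR search graph $M_T(\mathcal R)$.

DEFINITION **1 (breadth)** *The breadth $W_T(\mathcal R)$ is the largest number of AND nodes of any one variable in $M_T(\mathcal R)$, or 2 if that number is smaller. Its minimum over all legal trees is $W^*(\mathcal R)$. For a fixed $T$, $s_X(\mathcal R)$ is the number of distinct sets $B(a)$ among the OR nodes $(X,a)$.*

The subtree of an AND node determines the subtrees of its children, so $s_X\le W_T$.

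**Space** is counted beyond the input, in cells that each hold an index or a solution count. Linear space means $O(N)$ cells.

**Example 1** *Take variables $X_1,\dots,X_m,Y_1,\dots,Y_m$ over $\{0,1,2\}$, and let every $\langle X_i,0\rangle$ conflict with every $\langle Y_j,0\rangle$. The tree-width is $m$. Along the chain just listed, a subtree depends only on whether some $X_i$ has received 0, so $W^*\le6$. Yet a search tree that enumerates the values of one variable at a time has at least $2^m$ nodes, even with dynamic ordering and decomposition. Indeed, values 1 and 2 prune nothing, and the unassigned variables stay connected until $m$ are assigned. A search without a cache must therefore branch differently. Ours branches on "$X=v$ or $X\ne v$".*

## 3 An Exact Rule for Merging Nodes

Testing unifiability is coNP-hard. Consider a chain consisting of a Boolean root, the variables of a 3-coloring instance, and a last variable whose only literal conflicts only with the root value 0. The two OR nodes below the root are unifiable iff there is no coloring. So no cache key computed from the path in polynomial time is exact, unless P = NP.

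A search algorithm faces an easier task, because it has already explored one of the two subtrees.

DEFINITION **2 (tested literals)** *Fix an OR node $(X,a)$. A literal $\lambda$ of $Y\in T_X$ is* tested *if $Y=X$, or if some $b\in B(a)$ ends at the parent of $Y$ and does not conflict with $\lambda$. The set $In(a)$ consists of the literals that occur in members of $B(a)$. The set $Out(a)$ consists of the remaining tested literals.*

Every literal of $In(a)$ is tested. A tested literal lies in $Out(a)$ exactly when it conflicts with $a$.

THEOREM **2** *In a binary network, $(X,a)$ and $(X,a')$ are unifiable iff $a'$ conflicts with every literal of $Out(a)$ and with no literal of $In(a)$.*

**Proof.** Both sets depend only on $B(a)$. If $B(a)=B(a')$, they equal $Out(a')$ and $In(a')$, and the condition follows.

Conversely, assume the condition. We show by induction on length that $B(a)$ and $B(a')$ contain the same branches. Consider a branch $b\cup\{\lambda\}$ with last literal $\lambda$. If $b$ is nonempty and belongs to neither set, its extension belongs to neither. Otherwise $b$ is consistent with both $a$ and $a'$, and $\lambda$ is tested at $(X,a)$. Then $\lambda$ conflicts with $a$ iff $\lambda\in Out(a)$, which holds iff $\lambda$ conflicts with $a'$. □

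THEOREM **3** *Given a binary network and a legal tree $T$, depth-first search can construct $M_T(\mathcal R)$ while expanding exactly one OR node from each class of unifiable OR nodes. The time is $O(kN)$ per class, and $O(n^2k^2W_T)$ in total.*

**Proof.** Order the literals so that those of a variable precede those of its descendants. The *signature* of $(X,a)$ marks each literal of $T_X$, in this order, as *in*, *out* or *untested*. For each $X$, keep the signatures of the completed nodes in a trie.

The set $B(a)$ consists of exactly those branches whose literals all lie in $In(a)$. So the symbols that precede a literal determine whether it is tested. A trie node with an *untested* edge therefore has no other outgoing edge. To look up $(X,a')$, follow the *untested* edge when there is one. Otherwise follow *out* or *in* according to whether the literal conflicts with $a'$. By Theorem 2, the walk reaches a leaf iff a unifiable node has been completed.

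If the lookup fails, expand the node and visit its successors $(Y,a'\cup\{\lambda\})$ recursively. The literals tested at $(X,a')$ are those of $X$, together with those that are tested at some such successor and do not conflict with its $\lambda$. This gives the signature, which is then stored.

Two nodes of one variable are never open at the same time, so each class is expanded once. For each $\lambda$, it takes $O(N)$ time over all children $Y$ to pass down the conflicts, perform the lookups and combine the signatures. There are $\sum_X s_X\le nW_T$ classes. Finally, AND nodes with the same literal and the same children are merged by radix sorting, within the same bound. □

## 4 Consistency Without a Legal Tree

In this section and the next, the legal tree appears only in the analysis.

### 4.1 Halving the number of subtrees

In a restriction of $\mathcal R$, the branch set of a surviving node $(X,a)$ is obtained from $B(a)$ by discarding the branches that use deleted literals. Equal sets thus stay equal, and $s_X$ cannot increase. For the same reason, $s_X$ cannot increase when we delete a whole subtree $T_Z$ that does not contain $X$.

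DEFINITION **3 (detached variable)** *The variable $X$ is* detached *if no consistent assignment to $anc(X)$ conflicts with a branch at $X$.*

A detached variable stays detached in every restriction.

**Proposition 1** *If $X$ is not detached in a binary network $\mathcal R$, then $s_X(\mathcal R[\nu])\le s_X(\mathcal R)/2$ for some literal $\nu$.*

**Proof.** Choose a node $(X,a)$ and a branch $b$ at $X$ that conflict, with $b$ as short as possible. Let $\lambda$ be the last literal of $b$. By minimality, $b\setminus\{\lambda\}$ is consistent with $a'$ for *every* node $(X,a')$. Hence some $\mu\in a$ conflicts with $\lambda$, and for every $a'$,
$$b\in B(a')\iff a' \text{ does not conflict with }\lambda .$$
Here $B$ is computed in $\mathcal R$. A node that survives in $\mathcal R[\lambda]$ has $b\in B(a')$. A node that survives in $\mathcal R[\mu]$ has $\mu\in a'$, so $b\notin B(a')$. The two restrictions thus draw on disjoint collections of branch sets, and
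$$s_X(\mathcal R[\lambda])+s_X(\mathcal R[\mu])\le s_X(\mathcal R).\qquad\square$$

### 4.2 Nested singleton consistency

DEFINITION **4 (stability)** *A network is* 0-stable *if no domain is empty. For $d\ge1$, a network $Q$ is* $d$-stable *if no domain is empty and, for every literal $\lambda$, $Q[\lambda]$ has a $(d-1)$-stable restriction.*

Level 1 is arc consistency and level 2 is singleton arc consistency [Debruyne & Bessière1997]. The following facts hold by induction on $d$.

- **(S1)** For $d\ge1$, a $d$-stable network is $(d-1)$-stable.
- **(S2)** Every subnetwork of a $d$-stable network is $d$-stable.
- **(S3)** Adding a variable with a single, conflict-free literal preserves $d$-stability.
- **(S4)** A solution, viewed as a restriction with singleton domains, is $d$-stable.

Let $\mathrm{PRUNE}_0(Q)$ return $Q$. For $d\ge1$, let $\mathrm{PRUNE}_d(Q)$ repeatedly delete from $Q$ any literal $\lambda$ for which $\mathrm{PRUNE}_{d-1}(Q[\lambda])$ has an empty domain, until there is none. It makes at most $N^2$ calls at the next level, so it takes time $N^{O(d)}$.

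By induction, $\mathrm{PRUNE}_d$ deletes no literal of any $d$-stable restriction. In particular, by (S4), it preserves all solutions. Also by induction, its output is $d$-stable unless a domain is empty.

THEOREM **4** *Suppose a binary network $\mathcal R$ on $n$ variables has a legal tree along which $s_X(\mathcal R)\le W$ for all $X$. Put $L=\lfloor\log W\rfloor+1$. If $d\ge L\lfloor\log n\rfloor$, then every $d$-stable restriction of $\mathcal R$ has a solution.*

**Proof.** Restrictions inherit the hypothesis, so assume that $\mathcal R$ itself is $d$-stable. We use induction on $n$. The case $n=1$ is immediate.

Choose a centroid $X$ of $T$, and let $U$ be the possibly empty set of variables outside $T_X$. Then $U$ and each $T_Y$, $Y\in ch(X)$, have at most $n/2$ variables. Put $d'=L(\lfloor\log n\rfloor-1)\le d-L$. Applying (S2) and the induction hypothesis to $U$ gives:

$(*)$ Every $d'$-stable restriction $Q$ of $\mathcal R$ has a consistent assignment to $U$. In particular, $s_X(Q)\ge1$.

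*Detaching $X$.* Start with $Q_0=\mathcal R$. Suppose that $j<L$, that $Q_j$ is $(d-j)$-stable, and that $X$ is not detached in $Q_j$. Take $\nu$ from Proposition 1, and let $Q_{j+1}$ be a $(d-j-1)$-stable restriction of $Q_j[\nu]$. If this process reached $Q_L$, that network would be $d'$-stable with $s_X(Q_L)\le W/2^L<1$, contrary to $(*)$. So $X$ is detached in some $Q_j$ with $j<L$, and this $Q_j$ is $(d'+1)$-stable.

Choose any literal $\xi$ of $X$ in $Q_j$ and a $d'$-stable restriction $Q$ of $Q_j[\xi]$. In $Q$, the variable $X$ is detached, its only literal is $\xi$, and nothing conflicts with $\xi$. By $(*)$, $Q$ has a consistent assignment $u$ to $U$. Let $a$ be the part of $u$ on $anc(X)$.

*Solving the parts below $X$.* Fix $Y\in ch(X)$. If $c$ is a branch at $Y$ in $Q$, then $\{\xi\}\cup c$ is a branch at $X$, so it is consistent with $a$. Hence the search tree of the subnetwork $Q|_{T_Y}$ is exactly the subtree of $S_T(Q)$ below $(Y,a\cup\{\xi\})$. It therefore has at most $W$ distinct subtrees at the OR nodes of each variable. By (S2) and induction, $Q|_{T_Y}$ has a solution $\sigma_Y$.

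Every literal of $\sigma_Y$ lies on a branch at $Y$, so it is consistent with $a\cup\{\xi\}$. Since $T$ is legal, $T_Y$ has no outside neighbors other than $X$ and $anc(X)$. The union of $u$, $\{\xi\}$ and all the $\sigma_Y$ is thus a solution. □

**Corollary 1** *Let $\mathcal R$ be binary and $L=\lfloor\log W^*\rfloor+1$. If $e>L\lfloor\log n\rfloor$, then $\mathrm{PRUNE}_e(\mathcal R)$ retains exactly the literals that occur in solutions.*

**Proof.** If $\lambda$ is retained, $\mathcal R[\lambda]$ has an $(e-1)$-stable restriction, and hence a solution. The converse was noted above. □

## 5 Counting in Linear Space

Figure 1 presents algorithm SPLIT-COUNT. Its budget $d$ limits how many literals may be asserted along a path. Deleting a literal and decomposing are free.

> **procedure** SPLIT-COUNT$(Q,d)$
> **Input:** A binary network $Q$, a budget $d$, and a global pruning level $e$.
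> **Output:** The number of solutions of $Q$, or *fail*.
>
> 1. $Q\leftarrow\mathrm{PRUNE}_e(Q)$. If a domain is empty, return 0.
> 2. If $Q$ has one variable, return its domain size.
> 3. **(AND)** If the primal graph of $Q$ is disconnected, return the product of SPLIT-COUNT$(Q|_C,d)$ over its components $C$. Fail if any of these calls fails.
> 4. **(OR)** If $d>0$, try $c\leftarrow$ SPLIT-COUNT$(Q[\lambda],d-1)$ for each literal $\lambda$ in turn. At the first success, return $c\,+$ SPLIT-COUNT$(Q-\lambda,d)$. Fail if this last call fails.
> 5. Fail.
>
> **Main loop:** For $e=1,2,\dots$, call SPLIT-COUNT$(\mathcal R,e)$ until it succeeds.

Figure 1: Counting with no legal tree and no cache.

Any number that the procedure returns is correct, whatever $d$ and $e$ are. We must show that it succeeds early. Fix a legal tree $T$ of breadth $W=W^*(\mathcal R)$, and let $L=\lfloor\log W\rfloor+1$.

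DEFINITION **5 (fragment)** *A restriction $Q$ of a subnetwork of $\mathcal R$ is a* fragment *if some consistent assignment $\tau$ to the remaining variables conflicts with no literal of $Q$.*

Restrictions of fragments are fragments. So are the components of a fragment that has a solution, since $\tau$ can be extended over the other components. Adding $\tau$ to a fragment gives a restriction of $\mathcal R$, and by (S3) this preserves stability. Hence Corollary 1 holds for every fragment, with the same $L$ and $n$.

DEFINITION **6 (cover)** *A* cut *divides the variables of a network into two possibly empty sides. A* cover *of the cut is a family of sets of literals such that every solution is contained in some member, and no member contains a conflict that crosses the cut.*

By intersection, a cover passes to every restriction. If the network has a solution, it also passes to every component. For $Q[\nu]$, only the members that contain $\nu$ are needed.

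**Proposition 2** *Every fragment $Q$ with $m\ge2$ variables has a cut with at most $2m/3$ variables on each side and a cover of size at most $W$.*

**Proof.** Count only the variables of $Q$, and choose a lowest $X$ for which $T_X$ contains more than $2m/3$ of them. Each child subtree contains at most $2m/3$. Together the child subtrees contain at least $\lfloor 2m/3\rfloor\ge m/3$. If one of them contains at least $m/3$, let $A$ be that subtree. Otherwise add child subtrees to $A$ until it first contains at least $m/3$. In both cases $A$ defines a cut with the required sizes.

Extend each solution of $Q$ by $\tau$ to a solution of $\mathcal R$. Group these solutions by the AND node of $X$ that they visit in $M_T(\mathcal R)$. There are at most $W$ groups. If $\sigma$ and $\sigma'$ are in one group, their AND nodes root identical subtrees. So the part of $\sigma'$ on $A$ is consistent with the part of $\sigma$ on $anc(X)\cup\{X\}$, and $A$ has no other outside neighbors. The literals of $Q$ used by one group therefore contain no crossing conflict. These sets form the cover. □

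THEOREM **5** *Given only a binary network $\mathcal R$, the algorithm of Figure 1 counts its solutions in linear space and time $N^{O(\log W^*\cdot\log n)}$.*

**Proof.** *Success.* Let $e>L\lfloor\log n\rfloor$, so that pruning is exact on fragments. Note that every recursive call receives fewer literals than its caller. For $Q[\lambda]$ this holds because $Q$ is connected in step 4, so $\lambda$ either has a conflict or is not alone in its domain.

We prove by induction on $h$ that a call on a fragment with at most $(3/2)^h$ variables succeeds if $d\ge hL$. Fragments with one variable always succeed, which settles $h=0$. For $h\ge1$, by Proposition 2 and $W<2^L$, it suffices to prove the following claim.

> If a fragment has a cut with at most $(3/2)^{h-1}$ variables on each side and a cover with fewer than $2^j$ members, where $j\ge 0$, then the call succeeds for $d\ge(h-1)L+j$.

We prove the claim for all $j$ together, by induction on the number of literals. If one side is empty, the outer induction applies. Steps 1 and 2 cannot fail. If the call passes them, the pruned fragment $Q$ has a solution, so the cover is nonempty and $j\ge1$.

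If $Q$ is disconnected, its components are fragments that inherit the cut and the cover, so all their calls succeed.

If $Q$ is connected, some conflict crosses the cut. No member of the cover contains both of its literals. One of the two, say $\nu$, therefore lies in fewer than $2^{j-1}$ members, and the call on $Q[\nu]$ succeeds with budget $d-1$. So step 4 accepts some literal $\lambda$, which need not be $\nu$. The fragment $Q-\lambda$ inherits the cover, so its call succeeds too. This proves the claim.

The main loop thus stops with $e\le L\lceil\log_{3/2}n\rceil+1$.

*Time.* Consider a call and all its descendants with the same budget. Their literal sets are distinct and nonempty, and any two are nested or disjoint. So there are fewer than $2N$ of them. Each prunes once and makes at most $N$ calls with the next smaller budget. Round $e$ of the main loop therefore takes time $N^{O(e)}$, whether or not it succeeds.

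*Space.* Asserting a literal isolates its variable, which step 3 then splits off. So budget $n$ always suffices, and $e\le n$. The recursion, including pruning, has depth at most $N+n$. One shared array records the depth at which each literal or variable was set aside, and components are recomputed when needed. Each open call then stores only $O(1)$ cells. □

The same proof handles weights on literals. Step 2 returns the total weight of the domain, and the algorithm computes the sum, over all solutions, of the product of their weights. For nonnegative weights, replacing sums by maxima gives the weight of an optimal solution.

## 6 A Matching Lower Bound

Theorem 5 turns a minimal graph of polynomial size into a search of size $2^{O(\log^3N)}$. The tree-width bounds of the introduction would suggest $2^{O(\log^2N)}$. We show that for search trees the third logarithm is necessary.

DEFINITION **7 (splitting tree)** *A* splitting tree *for $\mathcal R$ is a finite tree of networks with root $\mathcal R$, in which every node $Q$ is one of the following.*

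- *A leaf: $Q$ has an empty domain or has no conflicts.*
- *A pruning node: its one child deletes literals that occur in no solution of $Q$.*
- *An AND node: its children are the subnetworks on the parts of a partition of the variables, with no conflicts between parts.*
- *An OR node: its children result from partitioning the domain of one variable.*

This model allows dynamic ordering, dynamic decomposition and perfect pruning. The calls that contribute to the answer of SPLIT-COUNT yield a splitting tree with $N^{O(\log W^*\log n)}$ leaves.

For a connected graph $H$, let $td(H)$ be the least depth of a legal tree, counted in vertices.

**Proposition 3** *If $H$ is the grid with $p$ rows and $q$ columns, and $1\le p\le q^{1/4}$, then $td(H)\ge(p/4)\ln q$.*

**Proof.** Take a legal tree of depth $\delta$. The inequality $u\ln u\le u^2-1$, with $u=q^{1/4}$, gives $(p/4)\ln q\le\sqrt q-1$. So we may assume that $\delta+1\le\sqrt q$.

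Let $c(v)$ be the number of columns that meet $T_v$. A column that meets $T_v$ without lying inside it contains a proper ancestor of $v$. Thus at least $c(v)-\delta$ columns lie inside $T_v$. Each column lies inside at most $\delta$ subtrees, so
$$\delta q\ \ge\ \sum_v\max(0,c(v)-\delta)\ =\sum_{s=\delta+1}^{q}|\{v:c(v)\ge s\}|.$$
The rows contain $p\lfloor q/s\rfloor\ge pq/(2s)$ disjoint paths on $s$ vertices. Each path lies in the subtree of its highest vertex $v$, and so $c(v)\ge s$. It follows that $\delta\ge\frac p2\ln\frac{q+1}{\delta+1}\ge\frac p4\ln q$. □

THEOREM **6** *For all sufficiently large $q$ and all $1\le p\le q^{1/4}$, there is a binary network on $n=pq^2$ Boolean variables with $W^*\le2^{p+2}$, every splitting tree of which has $n^{\Omega(p\log n)}$ leaves.*

**Proof.** Replace each vertex of the grid $H$ by a *block* of $q$ variables. Two variables in adjacent blocks may not both equal 1. Order the blocks column by column, each column from top to bottom. Along the resulting chain, the subtree below an AND node depends only on which of the current block and the $p$ preceding blocks contain a 1 so far. Hence $W^*\le2\cdot2^{p+1}$.

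Call a variable *free* in a node $Q$ of a splitting tree if it takes both values in solutions of $Q$. For $t,d\ge1$, call $Q$ *$(t,d)$-rich* if $H$ has a connected induced subgraph $K$ with $td(K)\ge5d$, each of whose blocks has at least $t$ free variables in $Q$. If $t=0$ or $d=0$, every node counts as rich. We show, by induction from the leaves, that a $(t,d)$-rich node has at least $\binom{t+d}{d}$ leaves in its subtree. This is trivial unless $t,d\ge1$.

In that case $K$ has an edge, and the free variables in its blocks induce a connected subgraph of the primal graph. So $Q$ is not a leaf. If $Q$ is an AND node, these variables all go to one child, which is $(t,d)$-rich. If some child has the same solutions as $Q$, that child is also $(t,d)$-rich. The remaining case is an OR node that separates the two values of a free variable $X$.

In the child $X=0$, every other free variable stays free, since changing $X$ to 0 preserves solutions. This child is $(t-1,d)$-rich.

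For the child $X=1$, remove from $K$ the block of $X$ and its neighbors, at most five vertices in all. Let $Y$ be a free variable in a remaining block. Start from the assignment that uses 0 wherever the domains of $Q$ allow it. Raising either $X$ or $Y$ to 1 gives a solution, as both are free. Raising both does too, as they are not adjacent. So $Y$ stays free. If $d\ge2$, some remaining component of $K$ has $td\ge5(d-1)$. Otherwise, placing the removed vertices above legal trees of the components would give $td(K)<5d$. This child is therefore $(t,d-1)$-rich, and Pascal's identity completes the induction.

By Proposition 3, the root is $(q,d)$-rich for $d=\lfloor(p/20)\ln q\rfloor\le\sqrt q$. The number of leaves is at least $(q/d)^d\ge q^{d/2}$. Since $n\le q^{9/4}$, the theorem follows. □

## 7 The Role of the Assumptions

### 7.1 Finding a good legal tree

One might try to prove Theorem 5 by first finding a nearly optimal legal tree. Even estimating its breadth is intractable.

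THEOREM **7** *For every fixed $\epsilon>0$, it is NP-hard to approximate $W^*$ within a factor $2^{n^{1-\epsilon}}$ on binary networks with domains of polynomial size.*

**Proof.** Let $\varphi$ be a 3-CNF formula on $r$ variables, and let $m\ge3$. For each of the $2r$ signed variables $u$, create a *group* $A_{u,1},\dots,A_{u,m}$. Each value of these variables consists of a state, *on* or *off*, and a color in $\{1,\dots,m\}$. The variable $A_{u,1}$ has only *on* values. One further variable $Z$ ranges over the clauses. The conflicts are:

1. $A_{u,i}$ on, with $A_{u,i+1}$ off;
2. $A_{u,m}$ on, with $Z=C$, whenever $u\in C$;
3. equal colors in the *opposite* groups of $u$ and $\neg u$.

Suppose that $\varphi$ has a satisfying assignment. Use a chain that begins with the groups of the true $u$, each in order, followed by $Z$. In these groups all states are forced on and all colors are unconstrained, and $Z$ is always a dead-end. The breadth is at most $m$.

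Now suppose that $\varphi$ is unsatisfiable, and take any legal tree. Call a variable *deep* if at least $m-1$ variables of the opposite group are its ancestors. Opposite groups are completely joined in the primal graph, so deep variables exist. Let $Y$ be a deep variable with no deep proper ancestor, and let $P$ be the path from the root to $Y$.

The path $P$ cannot contain two complete opposite groups, since the second lowest of their $2m$ variables would be deep. As $\varphi$ is unsatisfiable, some clause $C$ contains no $u$ whose group lies wholly in $P$. On $P$, set $Z=C$ if $Z$ is present, and set $A_{u,i}$ on iff $A_{u,1},\dots,A_{u,i}$ all lie in $P$. This avoids conflicts 1 and 2.

Fix any nonempty $I\subseteq\{1,\dots,m-1\}$. Give color $m$ to the ancestors of $Y$ in its own group. Color its ancestors in the opposite group using exactly the colors in $I$. In every other pair of groups, use color 1 on one side and color 2 on the other. The children of the resulting OR node of $Y$ use exactly the colors outside $I$. Hence $W^*\ge2^{m-1}-1$.

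Since $n=2rm+1$, taking $m$ to be a sufficiently large polynomial in the size of $\varphi$ gives the stated gap. □

### 7.2 Ternary constraints and the backtrack-free space

For networks of larger arity, the search tree checks each constraint once its scope is fully assigned. The *backtrack-free* space also discards every node that lies in no solution [Dechter2004].

**Proposition 4** *Suppose that, given $T$, solutions can be counted in time quasi-polynomial in $N$ and the breadth, in either of these settings: (a) constraints may be ternary; (b) constraints are binary, but breadth is measured in the minimal backtrack-free graph. Then NP has quasi-polynomial algorithms. A polynomial bound in either setting implies P = NP.*

**Proof.** Let $G$ be a graph on $m$ vertices. For (a), use a chain of $m$ three-valued variables followed by a Boolean $Z$. For each edge, require that $Z=0$ or that its endpoints differ. If $G$ is not 3-colorable, every assignment to the vertices extends by $Z=0$ alone, so the breadth is 3 and the count is $3^m$. Otherwise the count is larger. Run the algorithm for the time allowed at breadth 3. It stops with answer $3^m$ iff $G$ is not 3-colorable.

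For (b), use the ordinary coloring network. Its backtrack-free graph is empty when there is no coloring, so the same argument applies with answer 0. □

## 8 Conclusions, Discussion, Related Work

For binary constraint networks, the minimal AND/OR graph is a benchmark that algorithms can approach. It can be generated without expanding a redundant OR node. A linear-space algorithm that never sees a legal tree stays within a quasi-polynomial of its smallest size. Both results depend on the dead-ends that the graph retains. Our lower bound concerns counting by splitting trees, and does not cover all linear-space algorithms. The upper bounds concern hard constraints with unary weights, and we make no claim for general belief networks.

**Relationship with tree-width bounds.** Linear-space bounds exponential in $w^*\log n$ appear in [Bayardo & Miranker1996, Darwiche2001, Dechter2004]. Theorem 5 replaces the tree-width by $\log W^*$, which may be constant when $w^*=n/2$. When contexts already capture all merging, the earlier bounds are better by a factor of $\log N$ in the exponent.

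**Relationship with compilation.** AND/OR decision diagrams are compiled by reducing the trace of a context-based search, or by repeated APPLY operations, with guarantees exponential in the tree-width [Mateescu et al.2008]. Huang and Darwiche [2007] point out that search-based compilers can do more work than the size of their output, partly because caching is incomplete. Exact merging rules are known for independent sets [Bergman et al.2014] and for a single linear inequality [Abío et al.2012]. The latter also derives its cache entries from completed subproblems. Caching a computation by the inputs it actually examined is a general technique [Abadi et al.1996]. Theorem 2 shows that on every binary network it captures unifiability exactly.

**Relationship with branching algorithms.** The closest earlier result is that of Bergougnoux, Korhonen and Razgon [2023]. They solve maximum independent set in time $n^{O(t\log^2n)}$ on graphs of sim-width $t$, without being given a decomposition. Steps 3 and 4 of SPLIT-COUNT follow their neighbor-depth recursion. Budgeted search of this kind, and the argument that halves a cover, go back to [Ehrenfeucht & Haussler1989]. The hierarchy $\mathrm{PRUNE}_d$ is a form of the generalized unit propagation of [Kullmann2004].

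Independent set instances have no dead-ends, and sim-width is a property of the constraint structure. Our hypothesis concerns only the search space, and consistency itself must be decided. To our knowledge, the link between the minimal graph and local consistency in Theorem 4 is new, as are the resulting counting bound and its tightness.

Two questions remain open. Can an algorithm with memory, but with no legal tree, run in time polynomial in $N$ and $W^*$? Does Theorem 4 extend to minimal graphs built with dynamic variable orderings?

## References

[Abadi et al.1996] Abadi, M.; Lampson, B.; and Lévy, J.-J. 1996. Analysis and caching of dependencies. In *International Conference on Functional Programming*.

[Abío et al.2012] Abío, I.; Nieuwenhuis, R.; Oliveras, A.; Rodríguez-Carbonell, E.; and Mayer-Eichberger, V. 2012. A new look at BDDs for pseudo-Boolean constraints. *Journal of Artificial Intelligence Research* 45.

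[Bayardo & Miranker1996] Bayardo, R., and Miranker, D. 1996. A complexity analysis of space-bounded learning algorithms for the constraint satisfaction problem. In *AAAI'96*, 298–304.

[Bergman et al.2014] Bergman, D.; Cire, A. A.; van Hoeve, W.-J.; and Hooker, J. N. 2014. Optimization bounds from binary decision diagrams. *INFORMS Journal on Computing* 26.

[Bergougnoux et al.2023] Bergougnoux, B.; Korhonen, T.; and Razgon, I. 2023. New width parameters for independent set: One-sided-mim-width and neighbor-depth. arXiv:2302.10643.

[Darwiche2001] Darwiche, A. 2001. Recursive conditioning. *Artificial Intelligence* 126.

[Debruyne & Bessière1997] Debruyne, R., and Bessière, C. 1997. Some practicable filtering techniques for the constraint satisfaction problem. In *IJCAI'97*.

[Dechter2004] Dechter, R. 2004. AND/OR search spaces for graphical models. Technical report, University of California, Irvine.

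[Ehrenfeucht & Haussler1989] Ehrenfeucht, A., and Haussler, D. 1989. Learning decision trees from random examples. *Information and Computation* 82.

[Huang & Darwiche2007] Huang, J., and Darwiche, A. 2007. The language of search. *Journal of Artificial Intelligence Research* 29. arXiv:1110.2734.

[Kullmann2004] Kullmann, O. 2004. Upper and lower bounds on the complexity of generalised resolution and generalised constraint satisfaction problems. *Annals of Mathematics and Artificial Intelligence* 40.

[Mateescu et al.2008] Mateescu, R.; Dechter, R.; and Marinescu, R. 2008. AND/OR multi-valued decision diagrams (AOMDDs) for graphical models. *Journal of Artificial Intelligence Research* 33. arXiv:1401.3448.
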